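# Integer Routing in Eulerian Plane Networks: One Inner Terminal Is Easy, Two Are NP-Complete

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** *We study integer routing in undirected plane networks that satisfy the Euler condition. All terminals lie on the outer face except for a few, called hubs. With one hub, the existence of an integer routing can be decided in polynomial time, and a half-integer routing exists whenever a fractional one does. With two hubs the problem is strongly NP-complete, and no fixed denominator suffices. A fixed number of hubs on a common face can be handled in pseudo-polynomial time. The algorithms rest on an exact method for integer ring loading in which every segment of the ring has its own capacity.*

## 1. Introduction

The integer routing problem is defined on an undirected network $G=(V,L)$, drawn in the plane without crossings, with a nonnegative integer capacity on each link. Each demand $k\in K$ asks for a positive integer amount $r_k$ between two distinct nodes, called *terminals*. A *routing* assigns flows to paths so that all demands are met and no capacity is exceeded. It is *$1/t$-integral* if all path flows are multiples of $1/t$. With unit data, an integer routing is a set of edge-disjoint paths. The *Euler condition* says that at every node the total incident capacity and demand is even. A *hub* is a terminal that is not on the outer face. Numbers are given in binary.

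When $G$ is a ring, this is the feasibility form of ring loading with integer demand splitting. Myung [9] solves it in two phases, finding a nearly optimal solution and then removing a parity obstruction. See also Schrijver, Seymour and Winkler [15]. The ring belongs to a much larger tractable class. Okamura and Seymour [12] proved that, with no hubs and under the Euler condition, an integer routing exists whenever no cut has less capacity than the demand across it. Frank [3] solved the case in which the Euler condition fails only on the outer face. If it may fail anywhere, the problem is NP-complete even without hubs (Schwärzler [16], Naves [10]). It is also NP-complete under the Euler condition if the terminals are unrestricted (Marx [8]).

We ask how many terminals can leave the outer face of an Eulerian network. The known extensions restrict the demands or prescribe the routes. Okamura [11] allows two faces when each demand stays on one of them. She also allows inner terminals whose demands all go to one outer node. Karzanov [7] allows three faces, again with each demand on one face. Van Hoesel and Schrijver [6] allow arbitrary demands on two faces, but fix the homotopy class of every path. For node-disjoint paths, any fixed number of faces is tractable [14].

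One hub already defeats the cut condition. In $K_{2,3}$ with unit capacities, place a unit demand between every two nonadjacent nodes. This well-known instance is Eulerian, has one hub and satisfies the cut condition, but it needs eight units of capacity and has six.

In this paper we locate the threshold. Under the Euler condition we prove the following.

- With one hub, integer routability is decidable in polynomial time, and fractional routability implies half-integer routability (Theorem 7).
- With a fixed number of hubs on a common face, integer routability is decidable in time polynomial in the input size and the total demand at the hubs (Theorem 7). This is polynomial for edge-disjoint paths.
- With two hubs that need not share a face, $1/t$-integral routability is strongly NP-complete for every fixed $t\ge1$. Exponentially large denominators can be necessary (Theorem 11 and Corollary 12).

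A hub turns the problem into ring loading with a capacity on every segment of the ring. Sections 2 and 3 solve that problem, keeping the two-phase plan of [9]. Section 4 applies the solution to hubs, and Section 5 proves hardness. We do not settle the one-hub problem with parity violations on the outer face, nor whether the pseudo-polynomial bound can be made polynomial.

## 2. An algorithm for the ring loading problem with segment capacities

Let $R$ be a ring in which link $i$ joins nodes $i$ and $i+1$, with indices taken modulo $n$. Each demand has two *routes*. Let $x_k$ be the amount sent clockwise, where $0\le x_k\le r_k$, and let $g(\mathbf x)$ be the vector of link loads.

For $i\le j\le i+n$, the *segment* $[i,j]$ consists of the links $i,\dots,j$. Let $S(\mathbf x,i,j)$ be the flow on routes that contain the whole segment. It is zero if $j\ge i+n-1$. Let $D(i,j)$ be the total demand separated by deleting links $i$ and $j$, with $D(i,i)=0$. For any vector $h$ indexed by the links, put
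$$u(h,i,j)=\tfrac12\,\bigl(h_i+h_j-D(i,j)\bigr).$$
A route of a separated demand uses exactly one of the two links, and any other route uses both or neither. So $u(g(\mathbf x),i,j)$ is the flow that uses both, and
$$u(g(\mathbf x),i,j)=S(\mathbf x,i,j)+S(\mathbf x,j,i+n), \tag{1}$$
$$S(\mathbf x,i,j)\le u(g(\mathbf x),i',j')\quad\text{for } i\le i'\le j'\le j. \tag{2}$$

Given capacities $s_{ij},p_{ij}\in\mathbb Z\cup\{\infty\}$, our problem is to find an integer $\mathbf x$ such that
$$(P)\qquad S(\mathbf x,i,j)\le s_{ij}\quad\text{and}\quad u(g(\mathbf x),i,j)\le p_{ij}\qquad(i\le j<i+n).$$
No parity condition is assumed. The values $s_{ii}$ are ordinary link capacities. The values $s_{i,i+1}$ are node capacities, for which Frank et al. [4] obtained half-integer routings, and integer routings with excess at most one.

A segment capacity bounds only one of the two terms in (1), and which term is positive depends on the solution. The first procedure settles this by means of a fractional solution.

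**Algorithm Phase 1;**

**begin**
  [Forced demands]
  **while** a route of some $k\in K$ contains a segment of capacity 0 **do**
    send demand $k$ on its other route, subtract its flow from $s$ and $p$, and delete $k$ from $K$;
  **if** some capacity is negative **then** stop (infeasible);
  replace every $s_{ij}=0$ by $\infty$;
  [Relaxation]
  find a fractional solution $\mathbf x^*$ of $(P)$ with least total load;
  **if** none exists **then** stop (infeasible);
**end;**

Every fractional solution agrees with the forced routes, and the replaced capacities concern no remaining route. From now on $(P)$ denotes the reduced problem, in which **all $s_{ij}\ge1$**. Put $g^*=g(\mathbf x^*)$.

For each segment choose a link $w(i,j)\in[i,j]$ with $u(g^*,i,w(i,j))=S(\mathbf x^*,i,j)$, taking $w(i,j)=j$ if this value is positive. Lemma 1 shows that this is possible. Let $Y$ be the set of integer vectors $h$ such that all $u(h,i,j)$ are integers and, for all $i,j$,
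$$0\le u(h,i,j)\le p_{ij}, \tag{3}$$
$$u(h,i,w(i,j))\le s_{ij}, \tag{4}$$
$$|h_i-g^*_i|\le1. \tag{5}$$

**Algorithm Phase 2;**

**begin**
  **if** $Y=\emptyset$ **then** stop (infeasible) **else** take $h\in Y$;
  [Assignment]
  **for** each $k\in K$ **do**
  **begin**
    $a:=\min\{u(h,i,j)\mid i,j \text{ are links of the clockwise route of } k\}$;
    $x_k:=\min\{a,r_k\}$;
    subtract the loads of demand $k$ from $h$, and remove $k$ from $D$;
  **end;**
**end;**

Let $g^0$ be the load vector when every demand goes clockwise. An integer vector $h$ makes all $u(h,i,j)$ integers exactly when the entries of $h-g^0$ all have the same parity. For each of the two parities, (5) leaves at most two values for each $h_i$, and every constraint involves at most two entries. So the search in $Y$ amounts to two instances of 2-satisfiability [1], and both phases take polynomial time.

## 3. Proof of the validity of the algorithm

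Call $\mathbf x$ *uncrossed* if no two routes with positive flow cover the ring and share a link. The exchange in Lemma 1(i) and the first assertion of Lemma 2 are standard for rings (see [12, 15]).

**Lemma 1** *(i) The solution $\mathbf x^*$ is uncrossed. Every integer solution of $(P)$ can be replaced by an uncrossed one with no larger loads.*

*(ii) Let $\mathbf x$ be uncrossed and $h=g(\mathbf x)$. If $S(\mathbf x,i,j)>0$, then $u(h,i,j)=S(\mathbf x,i,j)$. Otherwise there are $i',j'\in[i,j]$ with $u(h,i,j')=u(h,i',j)=0$. In particular, every link $i$ has a link $j$ with $u(h,i,j)=0$.*

**Proof:**
Suppose that two used routes cover the ring and share a link. They belong to different demands, and each contains the complement of the other. Moving equal amounts from both routes to their complements increases no load and no value of $S$ or $u$, and it decreases the total load. For an integer solution the amount can be one. This proves (i).

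If $S(\mathbf x,i,j)>0$, then $S(\mathbf x,j,i+n)=0$ because $\mathbf x$ is uncrossed, and (1) applies. Otherwise take the first $j'\in[i,j]$ with $S(\mathbf x,i,j')=0$. Either $j'=i$, or some used route contains $[i,j'-1]$. In both cases $S(\mathbf x,j',i+n)=0$, so $u(h,i,j')=0$. The argument for $i'$ is symmetric. The last statement is the case $j=i+n-1$. □

**Lemma 2** *If $h$ is an integer vector and all $u(h,i,j)$ are nonnegative integers, the assignment step gives an integer $\mathbf x$ with $g(\mathbf x)\le h$. If moreover (3) holds and every segment $[i,j]$ contains links $i',j'$ with $u(h,i',j')\le s_{ij}$, then $\mathbf x$ solves $(P)$.*

**Proof:**
Take links $i,j$ on the clockwise route of $k$ and links $i',j'$ on its other route, in clockwise order $i,j,i',j'$. The difference
$$u(h,i,j)+u(h,i',j')-u(h,i,i')-u(h,j,j')$$
equals the total demand from the nodes between $j$ and $i'$ to the nodes between $j'$ and $i$. It is therefore at least $r_k$, and so $u(h,i,j)+u(h,i',j')\ge r_k$.

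The step decreases $u$ by $x_k$ on pairs in the clockwise route and by $r_k-x_k$ on pairs in the other route. Mixed pairs are unchanged. Hence all values remain nonnegative integers. At the end $h_i=u(h,i,i)\ge0$, which is the first assertion. The second follows from (2). □

The rounding in the next proof is the usual one for systems with two variables per inequality (compare [5]).

**Corollary 3** *If $(P)$ has a fractional solution, it has a half-integer solution.*

**Proof:**
The vector $g^*$ satisfies (3) and (4). After the substitution $h=g^0+2z$, these constraints are integer bounds on sums $z_i+z_j$. The map $z\mapsto(\lfloor z\rfloor+\lceil z\rceil)/2$ is monotone and odd, and it commutes with integer shifts. Applied to every coordinate, it therefore preserves such bounds. We obtain an integer vector $h$ satisfying (3) and (4). Now apply Lemma 2 to $2h$, with all demands and capacities doubled. □

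**Theorem 4** *In polynomial time, Phases 1 and 2 find an integer solution of $(P)$ or correctly report that none exists.*

**Proof:**
By Lemma 2, any vector of $Y$ gives a solution. Conversely, suppose that an integer solution exists. Choose one, $\mathbf x$, that minimizes $\Delta=\max_i\delta_i$, where $h=g(\mathbf x)$ and $\delta=h-g^*$. By Lemma 1 we may take $\mathbf x$ uncrossed. We show that $h\in Y$. Condition (3) is immediate.

**Claim 1** *The vector $h$ satisfies (5).*

**Proof:**
Each $i$ has a $j$ with $u(g^*,i,j)=0$, and then $\delta_i+\delta_j=2u(h,i,j)\ge0$. Thus $|\delta_i|\le\Delta$ for all $i$. Suppose that $\Delta>1$. Form $h'$ by *lowering* $h_i$ by 2 wherever $\delta_i=\Delta$ and *raising* it by 2 wherever $\delta_i=-\Delta$. Then all $u(h',i,j)$ are integers, and $|h'_i-g^*_i|<\Delta$ for all $i$. Consequently, for every $j$,
$$u(h',i,j)>u(g^*,i,j)-1\quad\text{if } i \text{ is lowered},$$
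$$u(h',i,j)<u(g^*,i,j)+1\quad\text{if } i \text{ is raised}.$$
If neither link is lowered, then $u(h',i,j)\ge u(h,i,j)$. If neither is raised, the reverse inequality holds. By integrality, $h'$ satisfies (3).

Now consider a segment $[i,j]$.

*Case 1.* One of its end links, say $i$, is raised. Lemma 1 gives $j'\in[i,j]$ with $u(g^*,i,j')\le s_{ij}$. Hence $u(h',i,j')\le s_{ij}$.

*Case 2.* Neither end is raised and $S(\mathbf x,i,j)>0$. Then $u(h',i,j)\le u(h,i,j)=S(\mathbf x,i,j)\le s_{ij}$.

*Case 3.* Neither end is raised and $S(\mathbf x,i,j)=0$. Then $u(h,i,j')=0$ for some $j'\in[i,j]$, so $u(h',i,j')\le1\le s_{ij}$.

Lemma 2 now gives an integer solution with loads at most $h'$. This contradicts the choice of $\Delta$. □

**Claim 2** *The vector $h$ satisfies (4).*

**Proof:**
If $S(\mathbf x^*,i,j)=0$, Claim 1 gives $u(h,i,w(i,j))\le1\le s_{ij}$. Otherwise $w(i,j)=j$ and $u(g^*,i,j)=S(\mathbf x^*,i,j)\le s_{ij}$. Suppose that $u(h,i,j)\ge s_{ij}+1$. Claim 1 forces $\delta_i=\delta_j=1$ and $S(\mathbf x^*,i,j)=s_{ij}$. For each $j'\in[i,j]$ we have $\delta_i+\delta_{j'}\ge0$, so (2) gives
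$$u(h,i,j')\ge u(g^*,i,j')\ge s_{ij}\ge1.$$
By Lemma 1, $S(\mathbf x,i,j)$ is positive and equals $u(h,i,j)>s_{ij}$, a contradiction. □

Thus $Y\ne\emptyset$, and the theorem is proved. □

## 4. Networks with one hub, or with hubs on one face

Suppose first that $G$ is connected and Eulerian, with positive capacities. Suppose also that its outer face $O$ and another face $O'$ are bounded by disjoint rings $R$ and $R'$ that contain all the terminals. We unroll the annulus between the rings into an infinite strip, where the lifted links of $R$ are numbered by the integers.

A *dual walk* $Q$ starts in $O$ or $O'$, moves from face to face across links, and stops when it next enters $O$ or $O'$. Its length $c(Q)$ is the total capacity crossed, counted with multiplicity. For a curve $C$ in the annulus joining two terminals, let $\mathrm{cr}(Q,C)$ be the least number of crossings between curves homotopic to $Q$ and $C$. It equals the number of lifts of $C$ whose ends are separated by the ends of one fixed lift of $Q$. We use the following result, reading each link as a bundle of parallel unit links.

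**Theorem 5 (van Hoesel and Schrijver [6])** *Choose for each unit of demand a curve joining its terminals. There is an integer routing whose paths are homotopic to these curves if and only if*
$$c(Q)\ge\sum_C\mathrm{cr}(Q,C)\quad\text{for every dual walk } Q. \tag{6}$$

The paths in this theorem may repeat nodes. Condition (6), weighted by the flows, is also necessary for a fractional routing.

A simple path between two nodes of $R$ is homotopic to one of the two routes on $R$, and likewise for $R'$. We use only such curves for demands within a ring. The choices on $R$ are then described by a vector $\mathbf x$ as in Section 2. Call all other curves *hub curves*.

Let $r$ be the total demand between $R$ and $R'$. We assume that a flow of value $r$ can be sent from $R$ to $R'$, a necessary condition that is easily tested. Let $F$ be the number of faces, and fix a shortest path $P_0$ from $R$ to $R'$. The *winding* of a dual walk is its signed number of crossings with $P_0$.

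**Lemma 6** *Fix the hub curves. In (6) it suffices to consider walks whose winding is at most $F+2$ in absolute value. The resulting conditions form an instance of $(P)$ together with conditions that do not involve $\mathbf x$. They can be computed in polynomial time.*

**Proof:**
The demands within $R$ contribute the following amounts to the right side of (6).

(a) If $Q$ runs from $O$ to $O$ through lifted links $i<j<i+n$, they contribute $D(i,j)+2S(\mathbf x,j,i+n)$. Indeed, a demand with one end between the two links counts once. A demand with both ends there counts twice if it takes the route containing $[j,i+n]$, and otherwise not at all.

(b) If $Q$ runs from $O$ to $O$ with $j\ge i+n$, no lifted route contains both links. They contribute $g_i(\mathbf x)+g_j(\mathbf x)=D(i,j)+2u(g(\mathbf x),i,j)$.

(c) If $Q$ runs from link $i$ of $R$ to $O'$, they contribute $g_i(\mathbf x)=S(\mathbf x,i,i)$.

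(d) If $Q$ runs from $O'$ to $O'$, they contribute nothing.

Walks from $O$ to $O$ with $i=j$ impose no condition. Let $\chi(Q)$ be the contribution of the hub curves. In cases (a) and (b), the links crossed an odd number of times by $Q$ form a cut, so the Euler condition makes $c(Q)-\chi(Q)-D(i,j)$ even. Thus (a), (b) and (c) are constraints of $(P)$ with integer capacities.

Suppose that (6) fails, and take a violating walk with the fewest steps. Suppose that its winding is at least $F+3$ (the negative case is symmetric). Among the first visits at partial windings $1,\dots,F+1$, two are in the same face. They enclose a closed subwalk of winding $w$, where $1\le w\le F$. This subwalk has length at least $rw$, since it crosses every path from $R$ to $R'$ at least $w$ times. Delete it. The crossing number with each curve between the two rings falls by at most $w$. The other crossing numbers are unchanged, because the remaining winding is at least three. The shorter walk still violates (6), a contradiction.

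The partial windings of this walk are also bounded. Suppose that one of them exceeds both zero and the final winding by more than $F^2$. For each level above those two values, record the face of the last visit before the peak and the face of the first visit after it. Two levels record the same pair of faces. Deleting the two closed subwalks between these levels preserves the winding and shortens the walk, again a contradiction. Negative values are treated in the same way.

The right side of (6) depends only on the first link, the last link and the winding of $Q$. So all the bounds are obtained from shortest paths in a graph on $O(F^3)$ pairs (face, partial winding). □

**Theorem 7** *Consider plane networks that satisfy the Euler condition.*

*(i) With at most one hub, the existence of an integer routing can be decided in polynomial time. If a fractional routing exists, so does a half-integer routing.*

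*(ii) For each fixed $q$, with at most $q$ hubs all on one face, the existence of an integer routing can be decided in time polynomial in the input size and the total demand at the hubs.*

**Proof:**
Delete the links of capacity zero and treat each component separately. If all terminals lie on one face, then by [12] an integer routing exists whenever a fractional one does, and linear programming decides the question. So assume that there are both hubs and outer terminals.

Adding a unit link together with a unit demand between its ends preserves the Euler condition. It also preserves $1/t$-integral routability for every $t$, because other flow on the new link can be exchanged with flow of the new demand. In this way we surround $G$ by a ring $R$ through the outer terminals, using two extra nodes if necessary.

*(i)* Draw a triangle $R'$ through the hub, inside an incident face, and let $O'$ be its interior. Give its links a capacity equal to $F+3$ times the total demand. No simple path between terminals uses it.

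Let each hub curve follow a route on $R$ to the start of $P_0$ and then follow $P_0$. A walk of type (c) or (d) with winding at most $F+2$ in absolute value crosses the triangle, and it has crossing number at most $F+3$ with each curve. So it satisfies (6) automatically.

For types (a) and (b), $\chi(Q)$ counts the lifted outer ends of hub demands between the ends of $Q$. This does not depend on the choice of hub curves. Hence the instance of $(P)$ in Lemma 6 is a necessary condition for any routing, and by Theorem 5 it is sufficient for an integer one. Theorem 4 decides it.

If a fractional routing exists, Corollary 3 gives a half-integer $\mathbf x$. Theorem 5 then applies to the network with all data doubled.

*(ii)* Using unit links and demands as above, draw a ring $R'$ through the hubs inside their common face. It has at most $q+2$ nodes. We show that only polynomially many choices of hub curves need to be tried. For each demand within $R'$, we try every split between its two routes.

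Consider a hub $v$ with $m>0$ units of demand from $R$. Number the lifted outer ends of these units in order by $k\in\mathbb Z$, so that $k+m$ is the next lift of $k$. Their curves are described by the index $\sigma(k)$ of the lift of $v$ that $k$ reaches, where $\sigma(k+m)=\sigma(k)+1$. Only walks of type (c) have crossing numbers that depend on $\sigma$. For such a walk the total is
$$|\{k\le\kappa\mid\sigma(k)>\tau\}|+|\{k>\kappa\mid\sigma(k)\le\tau\}|$$
for some $\kappa$ and $\tau$. Raising $\sigma$ by one on a residue class raises the difference of the two terms by one. So this difference depends on $\sigma$ only through $\theta=\sigma(1)+\dots+\sigma(m)$.

The function $\lfloor(k+\theta-1)/m\rfloor$ has the same sum $\theta$. It is nondecreasing, so one of its two terms vanishes. Replacing $\sigma$ by it therefore preserves (6). Simple paths give $|\theta|=O(m|V|)$. We try all these values for each hub and apply Lemma 6 and Theorem 4 to each choice. □

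## 5. Networks with two hubs

A *system* consists of variables $0\le y_a\le1$ and a list of inequalities. Each inequality says that a sum of at most three terms $\pm y_a$ is at least a constant in $\{-1,0,1\}$. We encode an arbitrary system in a network with two hubs, in the spirit of the universality theorem for transportation problems [2].

There are three reductions. Each takes polynomial time and keeps the numbers polynomially bounded. We call two problems *equivalent* if, for every positive integer $t$, one has a $1/t$-integral solution exactly when the other does.

A *chain problem* has positions $1,\dots,N$ with integer sizes $d_i\ge0$. It asks for vectors $a,b\ge0$ with $a+b\le d$ that satisfy four nonempty families of integer bounds: lower bounds on sums $a(I)$, upper bounds on sums $a(I)$, lower bounds on sums $b(I)$, and upper bounds on sums $b(I)$. In each family the sets $I$ are intervals, totally ordered by inclusion. All the intervals contain one common position.

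**Lemma 8** *Every system can be reduced to an equivalent chain problem.*

**Proof:**
We first build a *table*, which is a sequence of layers, each a list of entries. An entry is an unknown confined to an interval with integer ends. This interval is $[-3,3]$ unless stated otherwise.

Consecutive layers are tied by *rules*. In a *pass*, each entry $v$ has a successor $v'$, with the rule $v'\le v$. In an *operation*, one of the following happens at one place, and all other entries are passed.

| Operation | Change | Rules |
|---|---|---|
| split | $v\to(v',v'')$ | $v'+v''\le v$ |
| add | $(v_1,v_2)\to v'$ | $v'\le v_1+v_2$ |
| copy | $v\to(v',v'')$ | $v'\le v$ and $v''\le v$ |
| meet | $(v_1,v_2)\to v'$ | $v'\le v_1$ and $v'\le v_2$ |
| insert | a new entry fixed at 0 | none |
| delete | an entry is dropped | none |

Every operation is preceded by two passes.

Two neighbouring entries can be exchanged by the familiar device of crossing through a sum. We insert two zeros, split them, and then meet twice, add, copy and add twice. The intended values are
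$$(0,\alpha,\beta,0)\to(-\alpha,\alpha,\alpha,\beta,\beta,-\beta)\to(-\alpha,\alpha,\beta,-\beta)$$
$$\to(-\alpha,\alpha+\beta,-\beta)\to(-\alpha,\alpha+\beta,\alpha+\beta,-\beta)\to(\beta,\alpha).$$
In any solution, write $(\nu,\hat\alpha,\hat\beta,\nu')$ for the values just before the first addition. They satisfy $\hat\alpha\le\alpha$, $\hat\beta\le\beta$, $\nu+\hat\alpha\le0$ and $\hat\beta+\nu'\le0$. Hence the first output is at most $\nu+\hat\alpha+\hat\beta\le\beta$, and similarly the second is at most $\alpha$.

Layer 0 has one zero for each variable. Split it into entries with intended values $(y_a,-y_a)$, confining the first to $[0,1]$. For each inequality, copy its terms, move the copies to the end of the list by exchanges, and add them. Confine the result to $[\mu,3]$, where $\mu$ is the constant of the inequality, and then delete it.

A solution of the system gives a solution of the table through the intended values. Conversely, read $y_a$ from the first output of its split. Outside the exchanges, every entry is then at most its intended value, so $y$ solves the system.

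Next we lay the table out in a row. Put a position called a *buffer* in the centre. Place the even layers to its left and the odd layers to its right, with both the layers and their lists running outwards. Call the two outputs of a split, or the two inputs of an addition, a *pair*. Put a buffer between any two neighbouring entries that do not form a pair. An entry with range $[\mathrm{lo},\mathrm{hi}]$ has size $\mathrm{hi}-\mathrm{lo}$. Let $C$ be the total size of the entries, and give each buffer size $2C$.

Divide the rules into two families, according to whether their earlier layer is even or odd, and number each family outwards. Rule $k$ involves one block of entries on each side of the centre. Let $I_k$ be the interval strictly between these blocks, and let $I'_k$ be $I_k$ together with the blocks. Put $I_0=\emptyset$.

Within a family, both $(I_k)$ and $(I'_k)$ increase. Moreover, each $I_k\setminus I_{k-1}$ contains a buffer. For $k=1$ it contains the centre, and for rules of different steps it contains a buffer between layers. The two rules of a copy or a meet use different unpaired entries on one side. Any other two rules of one step use disjoint blocks on both sides, and the passes ensure that one of the two layers contains no pair.

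Represent an entry at position $i$ by $\mathrm{lo}+a_i$ in an even layer and by $\mathrm{hi}-a_i$ in an odd layer. Let $c_k$ be the sum of hi over the later block of rule $k$, minus the sum of lo over its earlier block. The rule then reads
$$a(I'_k\setminus I_k)\ge c_k\ \text{ in the first family},\qquad (d-a)(I'_k\setminus I_k)\ge c_k\ \text{ in the second}.$$
Our chain problem requires $a(I_k)\le kC$ and $a(I'_k)\ge kC+c_k$ for the first family. It requires the same of $b$ for the second family.

These bounds imply the rules, since $b\le d-a$. Conversely, given a solution of the table, put $b=d-a$ on the entries. Use one buffer in each $I_k\setminus I_{k-1}$ of the first family to make $a(I_k)=kC$, and set $a=0$ on the other buffers. Do the same for $b$ and the second family. All buffer values lie in $[0,C]$, so $a+b\le d$. □

For vectors $A$ and $B$, write $A\preceq B$ if they have the same sum and each prefix sum of $A$ is at most that of $B$. The symbol $\le$ is meant componentwise.

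**Lemma 9** *From a chain problem one can construct integer vectors $A_0,\dots,A_M$ and $B_0,\dots,B_M$ with the following properties. We have $A_0=B_0=0$ and $A_M=B_M\ge0$, and each $A_m$ has the same sum as $B_m$. For all but two values of $m$, both $A_{m-1}\le A_m$ and $B_{m-1}\le B_m$. The chain problem is equivalent to finding*
$$Z_0\le Z_1\le\dots\le Z_M\quad\text{with}\quad A_m\preceq Z_m\preceq B_m\ \text{ for all } m. \tag{7}$$

**Proof:**
We add two positions, $0$ and $N+1$, and list the vectors in three groups. The two exceptional values of $m$ are the steps between groups.

*Group 1.* Let the lower bounds on $a$ be $a(I_k)\ge f_k$, where $I_1\subseteq I_2\subseteq\cdots$. We may assume that $0=f_0\le f_1\le\cdots$. Starting from zero, obtain $A_k$ by adding $f_k-f_{k-1}$ at the right end of $I_k$, and obtain $B_k$ by adding it at the left end.

Then $A_k\preceq Z_k\preceq B_k$ implies $Z_k(I_k)\ge f_k$. Conversely, if $a$ satisfies the bounds, we can choose $Z_{k-1}\le Z_k\le a$ with an increment of sum $f_k-f_{k-1}$ supported on $I_k$. These vectors satisfy $A_k\preceq Z_k\preceq B_k$.

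*Group 2.* Write $z[i]=z_1+\dots+z_i$. A triple $(i,j,f)$ will stand for the inequality $z[j]-z[i]\le f$.

First list the upper bounds on $a$, from the largest interval to the smallest, as triples for $z=a$. Here the interval is $\{i+1,\dots,j\}$. Then list the upper bounds on $b$, from the smallest interval to the largest, as triples for $z=d-b$. Here a bound $b(J)\le f'$ with $J=\{j+1,\dots,i\}$ gives $f=f'-d(J)$. Since all intervals share a position, $i$ is nondecreasing and $j$ is nonincreasing along the whole list.

Let $H=4d[N]+2\max|f|$. For the $\ell$-th triple use the vectors
$$A=(\ell H;\ d_1,\dots,d_i,0,\dots,0;\ *),$$
$$B=(\ell H+d[i]+f;\ 0,\dots,0,d_{j+1},\dots,d_N;\ *),$$
where the last entries make both sums $2\ell H$. The first and last entries are within $H/2$ of $\ell H$. Hence both sequences are nondecreasing within the group.

If $A\preceq Z\preceq B$, comparing the prefixes at $i$ and $j$ gives $Z[j]-Z[i]\le f$. Conversely, let $0\le z\le d$ satisfy this inequality, and put
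$$Z=(\ell H+d[i]-z[i];\ z_1,\dots,z_N;\ *),$$
again with sum $2\ell H$. On positions $0,\dots,N$, the prefix sums of $Z-A$ are least at $i$, where they vanish. Those of $B-Z$ are least at $j$, where they equal $f+z[i]-z[j]\ge0$. So $A\preceq Z\preceq B$. The first and last entries of $Z$ are also within $H/2$ of $\ell H$.

*Group 3.* Extend $d$ by setting $d_0=d_{N+1}=(\ell^*+1)H$, where $\ell^*$ is the number of triples. Construct $A'_k$ and $B'_k$ from the lower bounds on $b$ as in Group 1. Append $A=d-B'_k$ and $B=d-A'_k$ in order of decreasing $k$, ending with $k=0$.

Given a solution $(a,b)$, the vectors described above satisfy (7). On positions $1,\dots,N$ they are at most $a$ in Group 1, equal to $a$ and then to $d-b$ in Group 2, and at least $d-b$ in Group 3.

Conversely, given (7), read $a$ from the first vector of Group 2 and $d-b$ from its last vector. Monotonicity gives $a,b\ge0$ and $a+b\le d$. It also transfers the lower bounds from Groups 1 and 3, and the upper bounds from Group 2, to $a$ and $b$. □

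The criterion in the next claim is a routing form of the classical corner-sum criterion for the Bruhat order.

**Lemma 10** *Problem (7) can be reduced to an equivalent routing problem in an Eulerian plane network with at most two hubs.*

**Proof:**
Let $W$ be a nonnegative integer matrix. Its *crossbar* has a node for each row on one vertical line and a node for each column on another, both in order from the top. Row $i$ is joined to column $m$ by a straight wire of capacity $W_{im}$. Every crossing of wires becomes a node, and each piece of a wire keeps its capacity. A *corner sum* of a matrix is its sum over the first $i$ rows and the first $m$ columns.

**Claim 3** *Let $U\ge0$ be a $1/t$-integral matrix of demands between the row and column nodes, with the same row and column sums as $W$. It has a $1/t$-integral routing in the crossbar if and only if each corner sum of $U$ is at least that of $W$.*

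**Proof:**
Consider the straight cut that passes just below row $i$ and column $m$. Its capacity is the total of the first $i$ row sums and the first $m$ column sums, minus twice the corner sum of $W$. The demand across it is the same expression for $U$. This proves necessity.

For sufficiency, multiply all data by $t$, and join the boundary nodes into a ring by links of capacity zero. The Euler condition holds. By [12], it suffices to check the cuts that separate an interval of this ring from the other boundary nodes. Such a cut has at least the capacity of the wires with exactly one end in the interval. If the interval or its complement lies on one vertical line, this capacity equals the demand. Otherwise the required inequality is a corner-sum inequality. □

Let $\lambda$ and $\rho$ be the matrices with columns $A_m-A_{m-1}$ and $B_m-B_{m-1}$. They have the same column sums and the same row sums $d_i$. Write $\lambda=\lambda^+-\lambda^-$ and $\rho=\rho^+-\rho^-$ for their positive and negative parts.

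Place nodes $v_1,\dots,v_M$ on a middle line. On the left, attach the crossbar of $\lambda^+$, with row nodes $o_i$. On the right, attach the crossbar of $\rho^+$, with row nodes $o'_i$ in *reverse* order. The demands are

- $d_i$ between $o_i$ and $o'_i$;
- $\lambda^-_{im}$ between $o_i$ and $v_m$;
- $\rho^-_{im}$ between $v_m$ and $o'_i$.

All $o_i$ and $o'_i$ are on the outer face. Only two columns can have negative entries, so there are at most two hubs. At each row node the capacity equals the demand. At $v_m$ their total is congruent modulo 2 to the sum of the two equal column sums. Crossing nodes have even capacity. So the Euler condition holds.

Every vertical line through either crossbar that avoids the nodes is a cut whose capacity equals its demand. Hence, in any routing, all links are saturated and all paths run monotonically from left to right.

Let $z_{im}$ be the flow from $o_i$ to $o'_i$ through $v_m$. By saturation, $z$ has the same row and column sums as $\lambda$. The left crossbar routes $z+\lambda^-$, and the right one routes $z+\rho^-$. Let $Z_m$ be the sum of the first $m$ columns of $z$. Claim 3 gives $A_m\preceq Z_m$ on the left. Because the order is reversed, it gives $Z_m\preceq B_m$ on the right.

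Conversely, given (7), let $z$ have columns $Z_m-Z_{m-1}$. Route $z+\lambda^-$ and $z+\rho^-$ by Claim 3, and join the corresponding paths at the middle nodes. □

Lemmas 8, 9 and 10 together give the main result of this section.

**Theorem 11** *From any system one can construct in polynomial time an Eulerian plane network with at most two hubs and with polynomially bounded capacities and demands. For every positive integer $t$, the network has a $1/t$-integral routing if and only if the system has a $1/t$-integral solution.*

**Corollary 12** *Consider Eulerian plane networks with at most two hubs.*

*(i) For every fixed $t\ge1$, deciding whether a $1/t$-integral routing exists is strongly NP-complete. In particular, the edge-disjoint paths problem is NP-complete for these networks.*

*(ii) For every $p\ge1$ there is such a network, of size polynomial in $p$, that has a $1/t$-integral routing exactly when $2^p$ divides $t$.*

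**Proof:**
The link flows of the individual demands form a certificate, so the problem is in NP. It is NP-complete to decide whether equations $y_a+y_b+y_c=1$ have a solution in zeros and ones [13]. For each variable $y$, add variables $w_1,\dots,w_t$ with $w_{k+1}=w_k+w_1$ and $y=w_t$. Write every equation as two inequalities. In a $1/t$-integral solution, $y=tw_1$ is an integer, and both values $y=0$ and $y=1$ extend to the new variables. Theorem 11 gives (i). Since the data are polynomially bounded, links and demands can be replaced by parallel unit copies.

For (ii), use the system $y_0=1$ and $y_k=y_{k+1}+y_{k+1}$ for $0\le k<p$. Its only solution is $y_k=2^{-k}$. □
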